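# Convex Training of Chains That Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

Chained boosting learns the halting rules of an $s$-stage pipeline by minimizing one convex loss, and it allows a stage to see information that later stages do not. We ask how good a chain any convex loss can guarantee in that setting. The best approximation factor is exactly $2^{s-1}$. For long chains with costs in $[0,1]$, vanishing risk can be guaranteed precisely when the optimal risk is at most $2^{-s+o(s)}$. If the optimal risk is $\varphi^{-s}$, where $\varphi$ is the golden ratio, the best guarantee tends to $1/2$. With the $m$-bonacci constant in place of $\varphi$, it tends to $1/m$. One piecewise linear loss attains all of these bounds. Under the Unique Games Conjecture, it is NP-hard for any method, convex or not, to improve the factor $2^{s-1}$, or to improve the other bounds by more than an absolute constant factor.

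## 1 Decisions Without Memory

A wafer moves through a line of inspection stations. Each station takes its own measurements and may scrap the wafer. If the stations share no records, all that a station knows about the past is that the wafer has survived so far.

The chained boosting framework of Shelton, Huie and Kan [1] covers this situation, because it assumes no relation between the features of different stages. When information accumulates, the rules can be chosen from the last stage backward. When it does not, each rule depends on both earlier and later ones. Chained boosting handles this by training all stages together with a convex exponential loss.

We ask what such training can achieve. If some chain has risk $\epsilon$, what risk can we guarantee by minimizing a convex loss? We allow any loss, scores of any dimension, and any randomized conversion of scores into decisions. The answer passes through several regimes.

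| Risk $\epsilon$ of the best chain | Best guarantee from a convex loss |
|---|---|
| at most $2^{1-s}/(s+1)$ | exactly $2^{s-1}\epsilon$ |
| $2^{-s+t}$, with $1\le t=o(s)$ | $(1+o(1))/\log_2(s/t)$ |
| $(1.839\ldots)^{-s}$, the tribonacci rate | $1/3+o(1)$ |
| $(1.618\ldots)^{-s}$, the Fibonacci rate | $1/2+o(1)$ |
| $2^{-o(s)}$ | $1-o(1)$ |

### 1.1 Problem Formulation

A part is a pair $(x,c)$. Stage $i$, for $1\le i\le s$, sees only the feature $x_i$. Halting there costs $c_i$, and passing every stage costs $c_{s+1}$. As in [1], costs lie in $[0,1]$ and each part has at least one zero cost.

A *chain* consists of rules $f_i(x_i)\in\{0,1\}$. Its *exit* is the first $i$ with $f_i(x_i)=1$, or $s+1$ if there is none. Its *risk* is $E[c_{\text{exit}}]$, and $L^*$ denotes the least risk of any chain. For a randomly chosen chain, the risk also averages over that choice.

We take the distribution of parts to have finite support, as a weighted training set does. This only avoids questions of measurability, since our upper bounds hold part by part.

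## 2 Convex Solution

Let stage $i$ output a score $p_i\in[0,1]$, and put $p_{s+1}=1$. For a set $F\subseteq\{1,\dots,s+1\}$ of *forbidden* exits, define

$$\phi_F(p)=\max\Big\{0,\ \max_{i\in F}\Big(p_i-\sum_{j<i,\ j\notin F}p_j\Big)\Big\},\qquad \phi_\emptyset=0 .$$

A cost vector is an average of forbidden sets: $c=\int_0^1 1_{F_z}\,dz$, where $F_z=\{i:c_i>z\}$. Our loss is

$$\Phi(p,c)=\int_0^1\phi_{F_z}(p)\,dz .$$

It is convex and piecewise linear in $p$. For $p\in\{0,1\}^s$, the value $\phi_F(p)$ is 1 if the exit is in $F$ and 0 otherwise. Thus $\Phi$ equals the true cost on chains, and the minimum of $E[\Phi]$ is at most $L^*$.

It remains to round scores to decisions. Suppose a rounding satisfies $\Pr[\text{exit}\in F]\le A\,\phi_F(p)+B$ for all $F$ and $p$. Integrating over $z$ and averaging over parts gives

$$\text{risk}\le A\,E[\Phi]+B, \tag{1}$$

which is at most $AL^*+B$ at a minimizer. We give two such roundings.

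### 2.1 Threshold Rounding

Let $a_1=1$ and $a_i=a_1+\dots+a_{i-1}$, so that $a_{s+1}=2^{s-1}$. Draw $\theta$ uniformly from $(0,2^{1-s})$. Stage $i$ halts if $p_i>\theta a_i$.

**Lemma 1.** *Threshold rounding satisfies $\Pr[\mathrm{exit}\in F]\le 2^{s-1}\phi_F(p)$.*

*Proof.* Let $\mu_i=\max_{j\le i}p_j/a_j$ and $\mu_0=0$. The exit is $i$ exactly when $\mu_{i-1}\le\theta<\mu_i$. It therefore suffices to show that $\sum_{i\in F}(\mu_i-\mu_{i-1})\le\phi_F(p)$.

Assume the sum is positive, and let $i$ index its last positive term. Then $p_i=a_i\mu_i$, so

$$\phi_F(p)\ge a_i\mu_i-b\,\mu_{i-1},\qquad\text{where } b=\sum_{j<i,\ j\notin F}a_j\le a_i .$$

If $i$ is the first element of $F$, the sum equals $\mu_i-\mu_{i-1}\le a_i(\mu_i-\mu_{i-1})\le\phi_F(p)$. Otherwise $b\le a_i-1$. Then $\phi_F(p)\ge\mu_i$, and $\mu_i$ bounds the sum by telescoping. $\square$

### 2.2 Hazard Rounding

Lemma 1 says nothing once $L^*\ge 2^{1-s}$. For larger risks we use soft decisions. Fix $\rho\in(1,2)$ and set

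$$\delta=\delta(\rho)=\frac{\ln\rho}{-\ln(2-\rho)},\qquad \alpha=\frac{\delta\rho}{2-\rho}.$$

Since $\rho(2-\rho)<1$, we have $0<\delta<1$. The exponent $\alpha$ is chosen to make the following inequality tight at $r=\rho-1$.

**Lemma 2.** *We have $\alpha>1$, and $1+(\rho-1)^{1-\alpha}r^\alpha\le(1-r)^{-\delta}$ for $0\le r<1$.*

*Proof.* Write $\psi(r)=(1-r)^{-\delta}-1=\sum_{k\ge1}b_kr^k$, where every $b_k$ is positive. At $r_0=\rho-1$ we have $\psi(r_0)=r_0$ and $\psi'(r_0)=\alpha$. Hence the numbers $b_kr_0^{k-1}$ form a probability distribution on $k\ge1$ with mean $\alpha$, and so $\alpha>1$. Jensen's inequality gives

$$\psi(r)=r_0\sum_k b_kr_0^{k-1}(r/r_0)^k\ge r_0(r/r_0)^\alpha. \qquad\square$$

Now put

$$T=(s+1)\ln\rho,\qquad w_i=\rho^{\,i-s-1},\qquad H_i=w_i\,(p_i/w_i)^\alpha .$$

Draw a single $\lambda$ with $\ln\lambda$ uniform on $[0,T]$. Given $\lambda$, the stages decide independently, and stage $i$ halts with probability $1-e^{-\lambda H_i}$.

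**Lemma 3.** *Hazard rounding satisfies*

$$\Pr[\mathrm{exit}\in F]\le 4\rho^s\phi_F(p)+\delta(\rho)+\frac{2+\ln(2s+3)}{(s+1)\ln\rho}.$$

*Proof.* If $\phi_F(p)>w_0/2$, the first term exceeds 1. Assume therefore that $\phi_F(p)\le w_0/2$.

Add a fictitious stage $0$ with $p_0=w_0$. Then $H_0=e^{-T}$ and $H_{s+1}=1$. Given $\lambda$, let each $i\in\{0,\dots,s+1\}$ *fire* independently with probability $1-e^{-\lambda H_i}$. Stage $0$ fires with probability at most $e^{-T}E[\lambda]\le1/T$. Stage $s+1$ fails to fire with probability at most $\frac1T\int_1^\infty e^{-\lambda}\,d\lambda/\lambda\le1/T$. Outside these two events, the exit is the first stage to fire.

Let $S_i=H_0+\dots+H_i$. The probability that $i\ge1$ is the first to fire is at most

$$\frac1T\int_0^\infty\big(e^{-\lambda S_{i-1}}-e^{-\lambda S_i}\big)\frac{d\lambda}{\lambda}=\frac1T\ln\frac{S_i}{S_{i-1}} .$$

Consequently,

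$$\Pr[\text{exit}\in F]\le\frac2T+\frac1T\sum_{i\in F}\ln\frac{S_i}{S_{i-1}}. \tag{2}$$

We charge this sum to the growth of the forbidden scores. Define

$$Q_i=\sum_{j=0}^{i}p_j,\qquad D_i=\frac{w_0}{2}+\sum_{j\le i,\ j\in F}p_j .$$

Fix $i\in F$. Our assumption gives $p_i\le w_0/2+\sum_{1\le j<i,\ j\notin F}p_j$, and therefore $D_i\le Q_{i-1}$. Let $W=w_0+\dots+w_{i-1}$, which is at most $w_i/(\rho-1)$. As $\alpha>1$, Jensen's inequality with weights $w_j/W$ gives

$$S_{i-1}\ge W^{1-\alpha}Q_{i-1}^\alpha\ge\Big(\frac{w_i}{\rho-1}\Big)^{1-\alpha}D_i^\alpha .$$

Applying Lemma 2 with $r=p_i/D_i=1-D_{i-1}/D_i$, we obtain

$$\frac{S_i}{S_{i-1}}=1+\frac{H_i}{S_{i-1}}\le1+(\rho-1)^{1-\alpha}r^\alpha\le\Big(\frac{D_i}{D_{i-1}}\Big)^{\delta}.$$

Since $D_i=D_{i-1}$ for $i\notin F$, the sum in (2) is at most $\delta\ln(D_{s+1}/D_0)\le\delta\,(T+\ln(2s+3))$. The lemma follows because $\delta<1$. $\square$

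### 2.3 Algorithm

1. Minimize the average of $\Phi(p(x),c)$ over the scores $p_i(x_i)\in[0,1]$.
2. Using the minimum value in (1), choose threshold rounding or hazard rounding with a suitable $\rho$.
3. Draw $\theta$ or $\lambda$. For hazard rounding, also draw one coin for each stage and each value of its feature.
4. Return the resulting rules $f_1,\dots,f_s$.

Figure 1: Training a chain with the loss $\Phi$

Step 1 is a linear program of polynomial size. As in boosting, one may restrict $p_i$ to convex combinations of a class $\mathcal H_i$ of $\{0,1\}$-valued base rules. The guarantees then hold with $L^*$ replaced by the least risk of a chain from $\mathcal H_1\times\dots\times\mathcal H_s$.

## 3 Performance Bounds

We compare the algorithm with every other way of using a convex loss.

**Definition 4.** *A* convex method *consists of convex sets $U_1,\dots,U_s$ in real vector spaces, a loss $\Psi(u_1,\dots,u_s;c)\ge0$ that is jointly convex in the scores $u_i\in U_i$, and a rounding. The rounding makes the decision of stage $i$ from $u_i$ and from random numbers, which may be shared between stages.*

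**Definition 5.** *A convex method* guarantees $\gamma$ at level $\epsilon$ *if the following holds for every distribution with $L^*\le\epsilon$. Along every sequence of score functions $g_i(x_i)$ for which $E[\Psi]$ tends to its infimum, the risk after rounding has limit superior at most $\gamma$. Let $\Gamma_s(\epsilon)$ be the infimum of the values that convex methods guarantee at level $\epsilon$.*

For $m\ge2$, the *$m$-bonacci constant* $\rho_m$ is the root in $(1,2)$ of $\rho^m=\rho^{m-1}+\dots+\rho+1$. Equivalently $\rho_m^{-m}=2-\rho_m$, so $\delta(\rho_m)=1/m$.

**Theorem 6.** *Let $0<\epsilon\le1$. All limits are as $s\to\infty$.*

*(a) For every $s$, $\Gamma_s(\epsilon)\le2^{s-1}\epsilon$, with equality when $2^{s-1}\epsilon\le1/(s+1)$.*

*(b) If $t=\max\{1,\log_2(2^s\epsilon)\}$ is $o(s)$, then*

$$\Gamma_s(\epsilon)=(1+o(1))\min\Big\{2^{s-1}\epsilon,\ \frac1{\log_2(s/t)}\Big\}.$$

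*(c) For fixed $\rho\in(1,2)$,*

$$\frac1{\lceil1/\delta(\rho)\rceil}\le\Gamma_s(\rho^{-s})\le\delta(\rho)+o(1).$$

*In particular, $\Gamma_s(\rho_m^{-s})\to1/m$ for every integer $m\ge2$.*

*(d) If $\epsilon=2^{-o(s)}$, then $\Gamma_s(\epsilon)\to1$.*

*The algorithm of Figure 1 attains all of the upper bounds.*

By (b) and (c), $\Gamma_s(\epsilon)\to0$ if and only if $\epsilon\le2^{-s+o(s)}$.

### 3.1 Hard Distributions

In our hard distributions, each stage sees a list of suppliers, and a good chain halts on seeing one particular supplier. Every supplier serves equally well, provided all stages watch for the same one. A convex loss cannot be relied on to break this tie.

A *design* consists of fixed sizes $N_1,\dots,N_{s+1}=n$ and a random choice of a proper subset $F\subset\{1,\dots,s+1\}$ together with sets $X_i\subseteq\{1,\dots,n\}$ of sizes $N_i$. An element is *exposed* if the first $X_i$ containing it has $i\in F$.

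**Lemma 7.** *Suppose that in some design the expected fraction of exposed elements is at most $\eta>0$, and $\Pr[i\in F]\ge b$ for every $i$. Then $\Gamma_s(\epsilon)\ge b\min\{1,\epsilon/\eta\}$.*

*Proof.* Let $\gamma=\min\{1,\epsilon/\eta\}$. To draw a part, sample the design and an independent uniform permutation $\pi$ of $\{1,\dots,n\}$, and set $x_i=\pi(X_i)$ and $c=\gamma1_F$. The chain that halts when $1\in x_i$ has risk at most $\gamma\eta\le\epsilon$.

The distribution is invariant under permutations. Composing all the score functions with one permutation therefore leaves $E[\Psi]$ unchanged, and by convexity, averaging them over all permutations does not increase it. Each averaged function is constant, because permutations act transitively on the sets of size $N_i$.

So some minimizing sequence consists of constant scores. With constant scores the exit is independent of $F$, and the risk is at least $\gamma b$. $\square$

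If the minimizer is unique, the argument shows that it is constant. The lemma also remains true if the rounding may read the scores of all stages.

**The first design.** Fix $m\ge2$. Let $N_j=0$ for $j\le0$, $N_1=1$, and

$$N_i=N_{i-1}+\dots+N_{i-m}\qquad(i\ge2).$$

Let $F$ be the set of exits in a uniformly random residue class modulo $m$. For $i\in F$, set $X_i=\{1,\dots,N_i\}$. For each $i\in F$ with $i>1$, choose the intervening sets so that the $X_j$ with $\max(1,i-m)\le j<i$ partition $X_i$. The recurrence makes this possible. Any remaining sets are arbitrary sets of the right size.

Notice that $X_j\subseteq X_k$ whenever $j<k$ and $k\in F$. Only the element 1 can be exposed, and only when $1\in F$. Lemma 7 with $\eta=1/(mN_{s+1})$ and $b=1/m$ gives

$$\Gamma_s(\epsilon)\ge\min\{N_{s+1}\,\epsilon,\ 1/m\}. \tag{3}$$

Given $\rho\in(1,2)$, take $m=\lceil1/\delta(\rho)\rceil$. Then $\rho^{-m}\le2-\rho$, which says that $\rho^{-1}+\dots+\rho^{-m}\ge1$. Starting from $N_1=1$ and $N_i=2^{i-2}$ for $2\le i\le m$, induction gives $N_i\ge\rho^{i-2}$ for all $i\ge1$. Hence (3) implies

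$$\Gamma_s(\epsilon)\ge\min\Big\{\rho^{s-1}\epsilon,\ \frac1{\lceil1/\delta(\rho)\rceil}\Big\}. \tag{4}$$

**The second design.** Now let $F$ be the complement of a random residue class modulo $m$. Divide the exits into $K=\lceil(s+1)/m\rceil$ consecutive blocks of length $m$, the last possibly shorter, and assume $K\ge3$. Let $n_1=n_2=1,\ n_3=2,\dots$ be the Fibonacci numbers, and put $n=n_K$. Choose $Y_k\subseteq\{1,\dots,n\}$ of size $n_k$ for $k\le K$, with $Y_{k-1}\cap Y_k=\emptyset$ for $2\le k<K$. For an exit $i$ in block $k$, set

$$X_i=\begin{cases}Y_k& i\notin F,\\ Y_{k-1}\cup Y_{k-2}& i\in F,\ k\ge3,\\ Y_1& i\in F,\ k\le2.\end{cases}$$

In every case $|X_i|=n_k$. Each full block contains an exit outside $F$, so only the element of $Y_1$ can be exposed. Lemma 7 gives

$$\Gamma_s(\epsilon)\ge1-1/m\qquad\text{for }\epsilon\ge1/n_K. \tag{5}$$

### 3.2 Proof of Theorem 6

(a) The upper bound is Lemma 1. For the lower bound, use (3) with $m=s+1$, for which $N_{s+1}=2^{s-1}$.

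(b) Let $M=\log_2(s/t)$, so that $M\to\infty$. If $0<u=o(s)$ and $\rho=2^{1-u/s}$, then $2-\rho=\Theta(u/s)$, and hence $\delta(\rho)\sim1/\log_2(s/u)$.

For the upper bound, take $u=t+\log_2s$. If $t\ge\sqrt s$, then $u/t$ is bounded. Otherwise $u/t\le1+\log_2s$ while $M\ge\frac12\log_2s$. In both cases $\log_2(s/u)\sim M$. Also $\rho^s\epsilon\le1/s$. Lemma 3 now gives

$$\Gamma_s(\epsilon)\le\delta(\rho)+O\Big(\frac{\log s}{s}\Big)=\frac{1+o(1)}{M},$$

and (a) supplies the other term of the minimum.

For the lower bound, use (4) with $u=t/M$. The second term of (4) is asymptotic to $1/M$. The first is at least $2^{-u}\,2^{s-1}\epsilon$. If $t=1$, this is $(1-o(1))\,2^{s-1}\epsilon$. If $t>1$, it equals $2^{t-1-u}$, which is at least $1/2$ for large $s$.

(c) At $\epsilon=\rho^{-s}$, the first term of (4) is $1/\rho>1/2$, so the second term is the minimum. For the upper bound, Lemma 3 with any fixed $\rho'\in(1,\rho)$ gives $\Gamma_s(\rho^{-s})\le\delta(\rho')+o(1)$. Let $\rho'$ increase to $\rho$.

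(d) For fixed $m$, the number $n_K$ grows exponentially in $s$, so (5) applies for all large $s$. Let $m\to\infty$. $\square$

### 3.3 Beyond Convex Losses

A nonconvex method could break the symmetry in Lemma 7 by picking a supplier. Our next theorem shows that on other training sets, no efficient method does much better than $\Phi$.

A *unique game* is a distribution on the edges $(u,v)$ of a bipartite graph, with a permutation $\pi_{uv}$ of $\{1,\dots,R\}$ on each edge. Its *value* is the largest probability, over labelings $\ell$ of the vertices, that $\ell(u)=\pi_{uv}(\ell(v))$. The Unique Games Conjecture [2] states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A proof has recently been announced [3], but we keep it as a hypothesis.

We use two published results.

- **Khot and Regev [4].** Under the conjecture, for each $k\ge2$, minimum weight vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within any constant below $k$.
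- **Mossel [5, Theorem 1.14 and Proposition 1.15].** Fix a pair of random bits with correlation in $[0,r]$, where $r<1$, and fix $\xi>0$. There are $d$ and $\tau>0$ such that the following holds for every $R$. If $(y,y')$ consists of $R$ independent copies of the pair, and $h,h'$ are $[0,1]$-valued functions whose degree-$d$ influences are all at most $\tau$, then $E[h(y)h'(y')]\le\Lambda_r(Eh,Eh')+\xi$.

Here $\Lambda_r(q,q')$ is the probability that two standard Gaussians with correlation $r$ fall in their lower tails of measures $q$ and $q'$. The degree-$d$ influence of a coordinate is the sum of the squared Fourier coefficients, under the relevant product measure, on sets of size at most $d$ containing that coordinate. It is convex in the function. For a $[0,1]$-valued function, each such influence is at most 1 and their sum is at most $d$.

**Theorem 8.** *Assume the Unique Games Conjecture, and let the input be a weighted training set.*

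*(a) For each fixed $s\ge2$, it is NP-hard to approximate $L^*$ within any constant below $2^{s-1}$.*

*(b) There is an absolute constant $\kappa>0$ such that, for each fixed $s$ and $\epsilon\in(0,1]$, it is NP-hard to find a chain of risk below $\kappa\,\Gamma_s(\epsilon)$ when promised that $L^*\le\epsilon$.*

*Proof of (a).* Take a $2^{s-1}$-uniform hypergraph whose vertex weights sum to $1/2$. Stage $i$ will see a set of $a_i$ vertices. We create two kinds of equally weighted parts. Unspecified costs are zero, and unspecified features are arbitrary.

- For each vertex $v$, there is a part with $x_1=\{v\}$ and with $c_1$ equal to the weight of $v$.
- For each $2\le i\le s+1$ and all disjoint $x_1,\dots,x_{i-1}$, there is a part with $c_i=1$. If $i\le s$, then $x_i$ is the union of the earlier sets. If $i=s+1$, the part is included only when that union is an edge.

Given a cover $Z$, the chain that halts when $x_i$ meets $Z$ has total cost equal to the weight of $Z$.

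Conversely, take a chain of total cost below 1, and let $Z=\{v:f_1(\{v\})=1\}$. The chain pays nothing on parts of the second kind. By induction on $i$, stage $i$ passes every set disjoint from $Z$. An edge disjoint from $Z$ would then incur $c_{s+1}=1$. So $Z$ is a cover whose weight is the chain's total cost, and [4] applies.

*Proof of (b).* We first note that $\Gamma_s(\epsilon)$ is within an absolute constant factor of the right side of (3) for a suitable $m=m(s,\epsilon)$. Otherwise the best such factor would diverge along some sequence of pairs $(s,\epsilon)$. That sequence has a subsequence of one of three types, with $t$ as in Theorem 6.

- If $s$ is bounded, then $m=s+1$ gives a factor of at most $s+1$.
- If $t/s\to0$, the proof of Theorem 6(b) gives a factor tending to 1.
- If $s\to\infty$ and $t/s$ is bounded away from 0, then eventually $\epsilon\ge\rho^{-s}$ for a fixed $\rho\in(1,2)$, and (4) is bounded away from 0.

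Each case is a contradiction.

It thus suffices, for fixed $s$ and $m$, to map games of high value to training sets with $L^*\le2/(mN_{s+1})$ and games of low value to training sets with $L^*\ge\kappa_0/(16m)$, where $\kappa_0$ is absolute. Scaling the costs by a rational number between $\frac12\gamma$ and $\gamma=\min\{1,mN_{s+1}\epsilon/2\}$ then gives (b).

*The reduction.* Sample $F$ and $X_1,\dots,X_{s+1}$ from the first design, and set $c=1_F$. Draw $\omega_1,\dots,\omega_R$ independently and uniformly from $\{1,\dots,n\}$, and let $y_i\in\{0,1\}^R$ record which of them lie in $X_i$. Draw $u$ from its marginal, and then draw neighbors $v_1,\dots,v_s$ independently given $u$. Stage $i$ sees

$$x_i=(v_i,\ y_i\circ\pi_{uv_i}).$$

This distribution can be listed in polynomial time.

*High value.* Given a labeling $\ell$ of value at least $1-\zeta$, use $f_i(v,y)=y(\ell(v))$. When all $s$ edges are satisfied, the chain pays only if $\omega_{\ell(u)}$ is exposed. Hence $L^*\le1/(mN_{s+1})+s\zeta$, which suffices for small $\zeta$.

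*Low value.* Fix a chain. For each $u$, let $h_i(y)=E_{v\mid u}\,f_i(v,y\circ\pi_{uv})$, and let $h_{s+1}=1$. The law of $y_i$ is a product measure that does not depend on $F$. Call $u$ *regular* if all degree-$d$ influences of $h_1,\dots,h_s$ are at most $\tau$. We choose $d$ and $\tau$ below, depending only on $s$ and $m$.

Label each irregular $u$ by an influential coordinate. By convexity, for at least a $\tau/2$ fraction of its neighbors $v$, the matching coordinate has influence at least $\tau/2$ in some $f_i(v,\cdot)$. Each $v$ has at most $2sd/\tau$ such coordinates, and we label it by a random one. If half of the vertices $u$, by weight, were irregular, the game would have value at least $\tau^2/(8sd)$. For small $\zeta$, therefore, at least half are regular.

Fix a regular $u$. Put $q_i=E\,h_i(y_i)$ and $J_{jk}=E[h_j(y_j)h_k(y_k)\mid k\in F]$. The neighbors are independent, so a union bound gives

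$$\Pr[\text{exit}=k\mid u,\ k\in F]\ge q_k-\sum_{j<k}J_{jk}. \tag{6}$$

We bound $J_{jk}$. For $i\ge2$ we have $N_i\le2N_{i-1}$, and hence $N_{i+1}\ge N_i+N_{i-1}\ge\frac32N_i$. Suppose $3\le k\le s$, $j<k$ and $k\in F$. Since $X_j\subseteq X_k$, corresponding bits of $y_j$ and $y_k$ have nonnegative correlation at most

$$\sqrt{N_j/N_k}\le\sigma^{k-j},\qquad\text{where }\sigma=(2/3)^{1/4}.$$

Let $A_l$ and $A'_l$ be the Hermite coefficients of the indicators of Gaussian lower tails of measures $q$ and $q'$. Gaussian hypercontractivity [6] gives $\sum_l\sigma^lA_l^2\le q^{2/(1+\sigma)}$, and likewise for $A'_l$. For $0\le r\le\sigma$, the Cauchy–Schwarz inequality then yields

$$\Lambda_r(q,q')=qq'+\sum_{l\ge1}r^lA_lA'_l\le qq'+\frac r\sigma\,(qq')^{1/2+\beta},\qquad \beta=\frac1{1+\sigma}-\frac12>0 .$$

Choose an absolute constant $\kappa_0>0$ with $\kappa_0+\kappa_0^\beta/(1-\sigma)\le1/4$. Put $\xi=\kappa_0/(8(s+1)^2)$, and take $d,\tau$ from Mossel's theorem for the finitely many pairs $(j,k)$. Then for $k\ge3$,

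$$J_{jk}\le q_jq_k+\sigma^{k-j-1}(q_jq_k)^{1/2+\beta}+\xi .$$

This includes $k=s+1$, where $J_{jk}=q_jq_k$.

Let $K$ be the first index for which $Q=q_1+\dots+q_K\ge\kappa_0$. It exists because $q_{s+1}=1$. For $j<k\le K$ we have $q_j<\kappa_0$, so $(q_jq_k)^{1/2+\beta}\le\kappa_0^\beta(q_j+q_k)/2$. If $K\ge2$, the remaining pair satisfies $J_{12}\le\min(q_1,q_2)\le Q/2$. Therefore

$$\sum_{j<k\le K}J_{jk}\le\frac Q2+\kappa_0Q+\frac{\kappa_0^\beta Q}{1-\sigma}+\frac{\kappa_0}8\le Q-\frac{\kappa_0}8 .$$

Each exit is forbidden with probability $1/m$. Summing (6) over $k\le K$ shows that the risk given $u$ is at least $\kappa_0/(8m)$. Averaging over $u$ gives $L^*\ge\kappa_0/(16m)$. $\square$

## 4 Application

We can now measure chained boosting against the best possible. It minimizes the expectation of $\sum_ic_i\exp(g_i-\sum_{j<i}g_j)$, with $g_{s+1}=0$, and halts at the first positive score.

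Let $s\ge2$, $\epsilon\le1/2$ and $\eta=\epsilon^{2^{1-s}}$. Take constant features and two equally likely cost vectors,

$$(\eta/2,\ 1/2,\dots,1/2,\ 0)\qquad\text{and}\qquad(0,\dots,0,\ 2\epsilon).$$

Never halting has risk $\epsilon$. Minimizing the exponential loss from the last stage backward gives the values $V_{s+1}=\epsilon$ and

$$V_i=\min_g\big(\tfrac14e^g+V_{i+1}e^{-g}\big)=\sqrt{V_{i+1}}\qquad(2\le i\le s).$$

Thus $V_2=\eta$. The first stage minimizes $\frac\eta4e^g+\eta e^{-g}$, so $g_1=\ln2>0$. The learned chain halts immediately and has risk $\frac14\epsilon^{2^{1-s}}$.

The exponential loss therefore has no finite approximation factor. For three stages, the number used in the experiments of [1], it can pay $\frac14\epsilon^{1/4}$ where $\Phi$ guarantees $4\epsilon$. At $\epsilon=10^{-4}$ these are $0.025$ and $0.0004$. For long chains at $\epsilon=4^{-s}$, its risk on this example tends to $1/4$, while $\Phi$ guarantees $2^{-s-1}$ on every distribution.

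## 5 Related Work

Work on learning to stop usually assumes that information accumulates. Wang, Trapeznikov and Saligrama give a linear program for joint training [7] and a consistent backward procedure [8]. Liu et al. [9] give a consistent joint loss for cascades. That loss multiplies the soft decisions of different stages, so it is not jointly convex. Its calibration constant is also exponential in the number of stages, but that constant measures the effect of inexact minimization. Our lower bounds persist under exact minimization.

Laha et al. [10, 11] show that broad classes of smooth convex losses, including the exponential loss, are inconsistent for dynamic treatment regimes. The square root in Section 4 also appears in their two-stage calculation. Theorem 6 addresses a different information structure, covers all convex losses, and determines the size of the error.

Our techniques are closest to work on Horn satisfiability, since "do not exit at $i$" is a Horn clause in the decisions to continue. The function $\phi_{\{i\}}$ is the usual linear relaxation of that clause, and Lemma 1 adapts the geometric thresholds of Zwick [12]. Our first design with $m=s+1$ is an analogue of the doubling instance of Guruswami and Zhou [13].

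Those results do not give Theorem 6. Zwick's algorithm loses an $O(\log\log(1/\epsilon)/\log(1/\epsilon))$ fraction of the total clause weight. One part can carry clause weight $s$, so that guarantee is vacuous at $\epsilon=\rho^{-s}$. Lemma 3 treats all forbidden exits of a part together. General theories of constraint satisfaction [14, 15] identify optimal relaxations, but do not evaluate their guarantees for chains.

The averaging in Lemma 7 is a standard symmetry argument, as in Vondrák [16]. Rounding with probability $1-e^{-\lambda p}$ is familiar from covering problems. The outer reduction in Theorem 8(b) follows Khot et al. [17]. To our knowledge, the weighted power hazards of Section 2.2, the $m$-bonacci designs, and the resulting sharp bounds are new.

## 6 Conclusions

When stages do not share their information, convex training loses a factor of exactly $2^{s-1}$ in the worst case. This is modest for short pipelines, and a linear program attains it. For long pipelines, the same program gives the best guarantee at every $m$-bonacci rate.

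Two gaps remain. We determine the limit of $\Gamma_s(\rho^{-s})$ exactly only at the constants $\rho_m$. Elsewhere, Theorem 6(c) confines its reciprocal to an interval of length less than one. Also, the constant in Theorem 8(b) is far from 1, so a semidefinite method might improve on the values $1/m$ by a constant factor.
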